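# One extra student need not collapse the core: synergy beyond the favorite school

Claude

*Autonomous unpublished manuscript*

## Abstract

Weinberg and Zou showed that stable matchings are essentially unique in a random market where students send a constant number of applications and have synergy with their favorite school. They asked about synergy with other schools. We let the distribution of a school's signal depend on where the student ranks that school. With constant list length, their conclusion survives. With longer lists it can fail even in an unbalanced market, in contrast with the theorem of Ashlagi, Kanoria and Leshno for independent preferences.

Fix the school capacity $L$ and a surplus of $d\ge1$ students. For any superpolylogarithmic list length, we construct signals, depending on the market size, that stochastically favor more interested students. The expected fraction of students with several stable partners then tends to a limit of at least $(1-1/\sqrt{2L})/(d+1)$. For $L=d=1$ the limit is $2-\pi^2/6$. With $n$ students and lists of length $o(\sqrt n)$, no signal distributions give more than $1/(d+1)+o(1)$. For lists of length at most $n^{1/20}$, one spare *seat* collapses the core whenever signals stochastically favor interest, and one spare student does so when they have monotone likelihood ratios.

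## 1 Introduction

An admissions office cares whether an applicant wants to attend, and an interested applicant may well submit a more convincing file. Either effect aligns the preferences of schools with those of students. One would expect this alignment to leave less room for disagreement between stable matchings. If the numbers of students and seats also differ, it should hardly matter which side proposes: with independent preferences, a single extra participant already makes the stable matching essentially unique [AKL17].

In this paper we show that this expectation can be wrong. Suppose a school takes an application seriously only if it clears a bar, and the bar is higher for less interested applicants. Interest then always helps. But among the applications that clear their bars, those from less interested students tend to be stronger. On the pairs that matter, the two sides have opposed preferences, and the set of stable matchings (the *core*) can be large.

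Our starting point is the model of Weinberg and Zou [WZ16], where a student's signal has one distribution at her favorite school and another everywhere else. Their analysis rests on a small-core theorem for constant list length (their Theorem 2). In closing, they ask how to connect the student-optimal and school-optimal matchings when synergy extends past the favorite. We study this question with one signal distribution for each position on the list.

### 1.1 Overview of Results

Let $\Phi$ be the expected fraction of students with more than one stable partner. Let $d$ be the number of students minus the number of seats, and $K$ the list length. Capacities are fixed and the two sides have comparable size.

For constant $K$, we observe that the classical argument still gives $\Phi=O(1/n)$. Our main results concern growing $K$. Call synergy *positive* if signals are stochastically stronger at schools the student ranks higher.

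| Imbalance | Synergy | List length | Result |
|---|---|---|---|
| fixed $d\ge1$ | a positive example | superpolylogarithmic, up to complete | $\lim\Phi\ge\frac{1-1/\sqrt{2L}}{d+1}$ |
| $d\ge0$ | arbitrary | $o(\sqrt n)$ | $\Phi\le\frac1{d+1}+o(1)$ |
| $d\le-1$ | positive | at most $n^{1/20}$ | $\Phi\to0$ |
| $d\ge1$ | monotone likelihood ratios | at most $n^{1/20}$ | $\Phi\to0$ |

The first row is the main contribution. Where the first two rows both apply, the example is optimal up to a factor that tends to $1$ as $L$ grows. The stakes in the example are also large: with high probability, changing the proposing side changes the median student's rank by an unbounded factor. The last two rows show that, in their range of $K$, such an example cannot have spare seats, and cannot use shifted Gaussian signals like those considered in [WZ16].

### 1.2 Related Work

**Short Lists.** Immorlica and Mahdian [IM15] and Kojima and Pathak [KP09] prove small-core theorems using the rejection chains of [KMP90]. Proposition 1 is their argument, and Theorem 2 adapts it to the other side of the market by a switching.

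**Unbalanced Markets.** The closest result is that of Ashlagi, Kanoria and Leshno [AKL17]. With unit capacities and independent uniform complete lists, any nonzero imbalance gives $\Phi\to0$. Truncated lists are studied in [KMQ21, PS25], again with independent preferences. Theorems 1 and 3 give limits and extensions of this phenomenon when the two sides' preferences are dependent.

**Correlated Preferences.** Much work concerns correlation within one side [HS14, GMM19, HLM23, Wan26]. Correlation across sides is considered in [BK10] and is allowed in the logit model of [ABZ23]. Large cores are known to arise from localized preferences [RY24] and from financial terms [BHRSS20]. One can also plant a balanced top tier in an unbalanced market. Our example has no built-in tiers or locations: students' lists are independent and uniform, and each school's ranking of its applicants is uniform.

**Fixed-Point Descriptions.** The equations in Section 3 are those of [WZ16] with more signal distributions. They are also a symmetric case of Arnosti's continuum model [Arn22], which has a unique stable outcome. We prove that they hold approximately for all stable matchings at once. In our example they have many well-separated approximate solutions. Giving priority to those further down their lists is the idea of Robin Hood hashing [CLM85], and for $L=1$ our differential equation appears in its analysis [PV16].

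## 2 Model and Preliminaries

### 2.1 The Model

**Students and Universities.** There are $n$ students and $m=\Theta(n)$ universities, each of fixed capacity $L$. Put $d=n-Lm$. Limits are taken as $n\to\infty$, and "w.h.p." means with probability $1-o(1)$.

**Applications.** Each student independently applies to a uniformly random ordered list of $K\le m$ distinct universities. Her $i$th application has *rank* $i$, and its university is its *target*.

**Signals.** Each application of rank $i$ receives an independent *score* with continuous distribution function $F_i$. Universities prefer **lower** scores, so a score is a negated signal. Every applicant is acceptable. We call $(F_1,\dots,F_K)$ the *profile*, and allow it to depend on $n$. The model of [WZ16] has $F_2=\dots=F_K$.

**Synergy.** A profile is *positive* if $F_1\ge\dots\ge F_K$ pointwise. It has *monotone likelihood ratios* (MLR) if it has densities satisfying $f_i(z)f_k(z')\ge f_i(z')f_k(z)$ for all $i<k$ and $z<z'$. MLR profiles are positive. Signals $\mathcal N(\delta_i,1)$ with $\delta_1\ge\dots\ge\delta_K$ are an example.

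### 2.2 Stable Matching Preliminaries

We use two classical theorems. Deferred acceptance finds the best stable matching for the proposing side, whatever the order of proposals [GS62]. By the rural hospitals theorem [Rot86], all stable matchings match the same students and fill the same number of seats at each university.

Let $\mu$ and $\nu$ be the student-optimal and university-optimal stable matchings, and $U$ the set of unmatched students. Then $\Phi$ is the probability that $\mu$ and $\nu$ differ at a given student.

**Cutoffs.** The *cutoff* $c_u$ of a full university is the score of its worst student. An unfilled university has cutoff $\infty$. An application *passes* if its score is at most its target's cutoff.

If a stable matching takes from $u$ a student it has in $\mu$, that student prefers $u$. By stability, $u$ is then full of students better than her, and so has a strictly lower cutoff than in $\mu$.

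The university-proposing algorithm can be described by cutoffs that start at $-\infty$. A university with a vacancy raises its cutoff to the score of its next application, making an offer, or to $\infty$ if none is left. Each student holds her best offer. Whenever a university is full, its latest offer is being held, so the two notions of cutoff agree.

**Finding Better Partners** [KMP90, IM15]. Suppose $s$ has rank $\rho$ in $\nu$, and let $j\le\rho$. Let $s$ give up her seat and refuse all offers of rank at least $j$, and continue the algorithm. One university makes offers at a time. This *chain* ends in one of three ways:

- an offer of rank less than $j$ reaches $s$, in which case $s$ *wins*;
- an offer reaches a student in $U$;
- the university with the new vacancy has no applications left.

Student $s$ has a stable partner of rank less than $j$ exactly when she wins. Indeed, a matching that gives her such a partner is stable before she truncates her list if and only if it is stable afterwards. Now apply the rural hospitals theorem to the truncated market.

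### 2.3 Comparing the Two Extreme Matchings

Write $\operatorname{med}(\cdot)$ for the median rank of the matched students.

**Theorem 1.** *Fix $L,d\ge1$. Let $\beta=\beta_n\to\infty$ with $\beta\le\sqrt{\ln n}$, and let $(\ln n)^{9\beta}\le K\le m$. There are positive profiles for which the following hold.*

*(a) $\Phi$ converges to a limit $\phi_L(d)$, where*
$$\phi_L(d)\ge\frac{1-1/\sqrt{2L}}{d+1},\qquad \phi_1(d)=1-d\sum_{k>d}\frac1{k^2}.$$

*(b) $\beta^{-1}\ln\big(\operatorname{med}(\nu)/\operatorname{med}(\mu)\big)$ converges in distribution to an exponential variable of rate $d$.*

In particular, $\phi_1(1)=2-\pi^2/6\approx0.355$. We prove Theorem 1 in Section 4. The following upper bounds are proved in Appendix A.

**Proposition 1.** *For constant $K$ and any profile, $\Phi=O(1/n)$.*

**Theorem 2.** *For any profile and any $d\ge0$,*
$$\Phi\le\frac1{d+1}+O\Big(\frac{K^2+\ln n}{n}\Big).$$

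**Theorem 3.** *Let $K\le n^{1/20}$. Then $\Phi\to0$ if (a) the profiles are positive and $d\le-1$, or (b) the profiles are MLR and $d\ge1$.*

Applying the three theorems along subsequences gives a characterization.

**Corollary 1.** *Let $(\ln n)^{\omega(1)}\le K\le n^{1/20}$ and $d=d_n\ne0$. Then $\Phi\to0$ for every sequence of positive profiles if and only if $d_n$ takes no positive value infinitely often.*

## 3 Solving the Model

Assume $K\le n^{1/20}$ in this section, and put $\epsilon=n^{-3/20}$. Proofs are in Appendix B. For a cutoff vector $c$, define
$$a_i=\frac1m\sum_uF_i(c_u),\qquad y_i=\prod_{k<i}(1-a_k),\qquad \Lambda(z)=\frac nm\sum_{i\le K}y_iF_i(z).$$
A fresh application of rank $i$ passes with probability $a_i$. So we expect a fraction $y_i$ of students to reach rank $i$, and a university to see a Poisson number of proposals with scores below $z$, with mean $\Lambda(z)$. Put
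$$G(\lambda)=\Pr[\operatorname{Poisson}(\lambda)<L].$$
This is the survival function of a $\operatorname{Gamma}(L,1)$ variable. It is strictly decreasing, 1-Lipschitz and log-concave.

We need this picture at every moment of a chain. A *state* is a stable matching of a market obtained by deleting at most $\ln n$ students and lowering at most one capacity to $L-1$. The lowered university may be assigned any cutoff. Let $N_i$ count the remaining students who are not matched at a rank less than $i$.

**Lemma 1.** *W.h.p., every state satisfies, for all $i$ and $z$,*
$$N_i/n=y_i+O(\epsilon),\tag{1}$$
$$\#\{u:c_u>z\}/m=G(\Lambda(z))+O(\epsilon),\tag{2}$$
$$a_i=\int G(\Lambda)\,dF_i+O(\epsilon).\tag{3}$$

From now on we consider only states satisfying (1)–(3).

**Lemma 2.** *Condition on a student's applications outside a set $J$ of ranks. For each $i\in J$ fix a cutoff vector, with corresponding value $a_i$. The probability that no application in $J$ passes is at most $(1+O(K^2/m))\prod_{i\in J}(1-a_i)$. This is an equality if the $a_i$ are bounded away from $1$.*

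We can now treat the chain of $s$ as a race. Call the applications of $U$, and those of $s$ with rank less than $\rho$, *hidden*. Let $\mathcal F$ reveal $U$, $\rho$ and all other applications.

Delete $U\cup\{s\}$ and continue the university-proposing algorithm from $\nu$. This gives an $\mathcal F$-measurable sequence $c^0\le c^1\le\cdots$, in which each step changes one cutoff. If $|U|\le\ln n-1$, each step is a state: lower the capacity of the university currently making offers, if there is one.

Let $\tau_U$ be the first step at which an application of $U$ passes. Let $\tau_s$ be the first step at which an application of $s$ with rank less than $j$ passes. Either may be infinite. Student $s$ wins if $\tau_s<\tau_U$. She loses if $\tau_s>\tau_U$ or $\tau_s=\infty$.

**Lemma 3.** *Given $\mathcal F$, the times $\tau_s$ and $\tau_U$ are independent. If $|U|\le\ln n$ and the $a_i^k$ are bounded away from $1$, then*
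$$\Pr[\tau_U>k\mid\mathcal F]=(1+o(1))\Big(\frac{y^k_{K+1}}{y^0_{K+1}}\Big)^{|U|},\qquad \Pr[\tau_s>k\mid\mathcal F]=(1+o(1))\frac{y^k_j}{y^0_j}.$$

## 4 Example: A Bar That Rises with Rank

### 4.1 The Profile

Put $\ell=\ln n$, $r=\ln\ell$, $B=\lceil\ell^5\rceil$ and $I=\lceil B\ell^{8\beta}\rceil$. Define
$$p_i=\begin{cases}1,&i\le B,\\ 1/(\beta\min(i,I)),&B<i\le K_0,\\ 0,&i>K_0,\end{cases}\qquad\qquad x_i=\sum_{B<k<i}p_k,$$
where $K_0$ is the least integer for which $x_{K_0+1}\ge\ell+2r$. We call $x_i$ the *position* of rank $i$. For $B<i\le I$,
$$x_i=\beta^{-1}\ln(i/B)+o(1).\tag{4}$$
Thus $x_I=8r+o(1)$. For large $n$ we have $K_0\le I+\beta I\ell+1\le\ell^{9\beta}=n^{o(1)}$.

An application of rank $i$ draws a uniform number in $[0,1]$. If the number is at most $p_i$, it is the score. Otherwise the application misses its bar and receives a uniform score in $[1,2]$. So $F_i(z)=\min(z,p_i)$ on $[0,1]$. The profile is positive because $p_i$ is nonincreasing.

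The three lemmas of this section are proved in Appendix C.

**Lemma 4.** *With this profile, any list length at least $B$, and $n$ or $n-1$ students, w.h.p. every stable matching fills every seat with a score of at most $1$.*

Applications of rank greater than $K_0$ can neither belong to nor block such a matching. Deleting them therefore leaves the core unchanged w.h.p., and **we take $K=K_0$ from now on**.

### 4.2 The Shape of a Stable Matching

Put $h(\lambda)=\int_0^\lambda G=\mathbb E\min(\operatorname{Poisson}(\lambda),L)$, and note that $G\ge1-h/L$. Define functions $A,w,g$ on $\mathbb R$ by
$$A'=-h(A),\qquad h(A(0))=L/2,\qquad w=h(A)/L,\qquad g=G(A).$$
Then $w'=-gw$, the function $g$ is increasing, and $g\ge1-w$. Hence $w$ decreases strictly from $1$ to $0$, with $w(x)\le e^{-x/2}$ for $x\ge0$ and $1-w(x)\le e^{x/2}$ for $x\le0$. The logarithmic derivative of $e^xw(x)$ is $1-g\in[0,w]$, so $e^xw(x)$ has a limit $C_L\in(0,\infty)$. For $L=1$ we have $w(x)=1/(1+e^x)$.

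In this section and Appendix C, all states have at most $d$ unmatched students. The *center* of a state is $\xi=x_{i^*}$, where $i^*$ is the least rank with $y_{i^*}\le1/2$. The next lemma says that, over a wide range of centers, all states are translates of one shape.

**Lemma 5.** *Uniformly over states with $r\le\xi\le3r$, and over $i$,*
$$y_i=w(x_i-\xi)+o(1),\qquad y_{K+1}=(C_L+o(1))\,e^{\xi-2r}/n.$$

**Lemma 6.** *W.h.p., the center of $\nu$ lies in $[3r/2,5r/2]$.*

Lemma 5 explains the example. Moving the center by a constant moves a constant fraction of the students. Yet it changes the probability of being rejected everywhere by only a constant factor. A bounded number of unmatched students therefore cannot fix the center.

### 4.3 Proof of Theorem 1

Let $T$ be exponential with rate $d$, and let $X$ be independent of $T$ with $\Pr[X>x]=w(x)$.

Fix a student $s$. W.h.p. she is matched, $|U|=d$, the states $c^k$ satisfy (1)–(3), and their initial center $\xi^0$ is as in Lemma 6. These conditions are $\mathcal F$-measurable, and we assume them.

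**The center travels far enough.** The centers $\xi^k$ are nonincreasing. One step changes each $y_i$ by at most $K/m$. By Lemma 5 and the strict monotonicity of $w$, it therefore moves a center in $[r,3r]$ by $o(1)$. Such states have all $a_i\le1/2$, by (10) in Appendix C, so Lemma 3 applies to them.

Fix $t>0$, and suppose the sequence ends before the center has dropped by $t$. Lemmas 3 and 5 then give $\Pr[\tau_U=\infty\mid\mathcal F]\ge e^{-dt}-o(1)$. But if $\tau_U=\infty$, the last state is a stable matching of the market without $s$, and it has an empty seat. By Lemma 4, this has probability $o(1)$. So w.h.p. there is a first step $k(t)$ at which the center has dropped by at least $t$, and $\xi^{k(t)}=\xi^0-t+o(1)$.

**The race.** Let $j\le\rho$ be $\mathcal F$-measurable, with $z=x_j-\xi^0$ in a fixed bounded interval. Lemmas 3 and 5 give
$$\Pr[\tau_U>k(t)\mid\mathcal F]=e^{-dt}+o(1),\qquad \Pr[\tau_s>k(t)\mid\mathcal F]=\frac{w(z+t)}{w(z)}+o(1).$$
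Thus the drops in the center at times $\tau_U$ and $\tau_s$ are conditionally independent and have continuous limit laws. A strictly smaller drop means an earlier time. Consequently, w.h.p.,
$$\Pr[s\text{ loses}\mid\mathcal F]=\frac{\mathbb E\,w(z+T)}{w(z)}+o(1).\tag{5}$$

**Part (a).** By symmetry among students, (1) and Lemma 5, $x_\rho-\xi^0$ converges in distribution to $X$. Taking $j=\rho$ in (5) gives
$$\Phi\to\phi_L(d):=1-\mathbb E\,\frac{w(X+T)}{w(X)}.$$
Since $g$ is increasing, $w(x+t)/w(x)\le e^{-tg(x)}$. Hence
$$\phi_L(d)\ge\mathbb E\frac{g(X)}{d+g(X)}\ge\frac{\mathbb Eg(X)}{d+1}.$$
Substitute $\lambda=A(x)$, and let $\Gamma,\Gamma'$ be independent $\operatorname{Gamma}(L,1)$ variables. Then
$$\mathbb Eg(X)=\frac1L\int_0^\infty G(\lambda)^2d\lambda=\frac{\mathbb E\min(\Gamma,\Gamma')}L=1-\frac{\mathbb E|\Gamma-\Gamma'|}{2L}\ge1-\frac1{\sqrt{2L}}.$$
For $L=1$, substituting $v=e^x$ gives
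$$\mathbb E\frac{w(X+t)}{w(X)}=\int_0^\infty\frac{dv}{(1+v)(1+ve^t)}=\frac t{e^t-1}=\sum_{k\ge1}te^{-kt}.$$
Averaging over $t=T$ yields $d\sum_{k\ge1}(d+k)^{-2}$, as claimed.

**Part (b).** Let $Z_n$ be the position of $s$ in $\mu$, minus $\xi^0$. For fixed $z$, let $j$ be the first rank with $x_j\ge\xi^0+z$. Then $Z_n\ge z$ exactly when $\rho\ge j$ and $s$ loses. By (5), this has probability tending to $\mathbb Ew(z+T)$. So $Z_n$ converges in distribution to $X-T$.

Let $\Theta_n\ge0$ be the center of $\nu$ minus the center of $\mu$. If $\Theta_n>R$, then by (1) at least a $1/2-o(1)$ fraction of students have position below $\xi^0-R$ in $\mu$. Therefore
$$\Pr[\Theta_n>R]\le2\Pr[Z_n\le-R]+o(1).$$
So $\Theta_n$ is tight, and Lemma 5 applies to $\mu$ w.h.p.

Consider a subsequence along which $\Theta_n$ converges in distribution to some $\Theta$. By symmetry, we may choose $s$ uniformly after drawing the market. Lemma 5 then shows that $Z_n$ converges to $X-\Theta$, with $X$ independent of $\Theta$. So $X-\Theta$ and $X-T$ have the same law.

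Since $X$ has exponential tails, its characteristic function is analytic near the real line and has isolated zeros. The characteristic functions of $\Theta$ and $T$ therefore agree on a dense set, and hence everywhere. Thus $\Theta_n$ converges in distribution to $T$.

Finally, (1) and Lemma 5 put the median position in each matching within $o(1)$ of its center. Equation (4) completes the proof. ∎

## 5 Discussion and Future Work

Synergy beyond the favorite school is harmless when lists have constant length. With long lists and a few spare students, the proposing side can matter a great deal, even though interest always improves a student's signal. Our example is designed for this purpose, and we make no claim that actual admissions resemble it.

Three questions remain. For fixed $L$, we do not know whether $\phi_L(d)$ is the exact worst case. We have not determined the shortest lists that permit the example. And our upper bounds do not cover complete lists, although the example does.

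## A Omitted Proofs from Section 2

### Proof of Proposition 1

Call a university *movable* if its set of students varies across stable matchings. For a fixed $u$, symmetry gives $\Phi\le(Lm/n)\Pr[u\text{ movable}]$.

Run the student-proposing algorithm, revealing an application only when it is used. Let $V$ be the number of unfilled universities in $\mu$. If $u$ is movable, some stable matching fills it with scores strictly below $c_u$. Let $u$ declare all other scores unacceptable, and continue the algorithm. By the rural hospitals theorem, $u$ must be refilled.

In this continuation one student is free at a time, and the process stops if she proposes to one of the $V$ unfilled universities. She has tried none of them, and her next target is uniform among those she has not tried. So, for any $K$,
$$\Pr[u\text{ movable}\mid\text{the run that found }\mu]\le\frac1{V+1}.\tag{6}$$
For constant $K$, the number of universities with no application has mean $m(1-K/m)^n=\Omega(n)$. By the bounded differences inequality, it is $\Omega(n)$ except with exponentially small probability. ∎

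### Proof of Theorem 2

Run the chain of $s$ with $j=\rho$, and let $W_s$ be the event that she is matched and wins. Fix another student $t$. Consider an outcome in which $s$ wins at rank $i$, $t\in U$, and the lists of $s$ and $t$ are disjoint.

Exchange their rank-$i$ applications, both target and score. This map is a measure-preserving involution on outcomes where the two lists are disjoint. Neither application received an offer before the last offer of the chain. So the algorithm and the chain run as before, except that the last offer now goes to $t$. Summing over $i$,
$$\Pr[W_s,\ t\in U,\ \text{lists disjoint}]\le\Pr[\text{the chain of }s\text{ ends at }t].$$
Let $U_s$ count the unmatched students whose lists are disjoint from that of $s$. Summing over $t$ and adding $\Pr[W_s]$ gives $\mathbb E[\mathbf 1_{W_s}(1+U_s)]\le1$.

Let $\Delta$ be the largest number of lists that meet any one list. Chernoff's bound gives $\mathbb E\Delta=O(K^2+\ln n)$. When $|U|\ge k$, counting just $k$ of the unmatched students shows that
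$$\sum_s\mathbf 1_{W_s}(1+U_s)\ge(k+1)\sum_s\mathbf 1_{W_s}-k\Delta.$$
Therefore
$$\Pr[W_s,\ |U|\ge k]\le\frac1{k+1}+O\Big(\frac{K^2+\ln n}n\Big).\tag{7}$$
Since $|U|\ge d$ always, take $k=d$. ∎

### Proof of Theorem 3(a)

Use the continuation from Proposition 1. By (6), we may assume $V\le\sqrt n$. Unprimed quantities refer to $\mu$. By (2), $\lambda:=\sum_{i\le K}y_i\to\infty$. Since $d<0$, at most $LV$ students are unmatched, so $y_{K+1}=o(1)$.

Fix $R$. Since $V\ge1$, the continuation lasts more than $Rm$ proposals with probability at most $e^{-R}+o(1)$. Consider any earlier moment at which $u$ has not been refilled. The current matching is a state: delete the free student, lower the capacity of $u$, and retain $c_u$. Denote its quantities by primes. Then $a_i'\le a_i$, and (1) gives $\lambda'-\lambda=O(R)$.

Telescoping the products defining $y_i$ and $y_i'$ gives
$$\lambda'-\lambda=\sum_ky_k(a_k-a'_k)\sum_{i=k+1}^K\ \prod_{k<j<i}(1-a_j').$$
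Positivity makes $a_i$ nonincreasing in $i$. So the inner sum is at least $\sum_{i\le K-k}y_i$, which is at least $\lambda/3$ when $k\le\lceil K/2\rceil$. The same monotonicity gives
$$\sum_{k>\lceil K/2\rceil}y_ka_k\le y_{\lceil K/2\rceil+1}\le\sqrt{y_{K+1}}.$$
Hence $\sum_ky_k(a_k-a_k')=o(1)$. By (3),
$$\int\big(G(\Lambda)-G(\Lambda')\big)\,d\Lambda=o(1).$$
Choose $z_0$ with $\Lambda(z_0)=R$, and put $\eta=\Lambda'(z_0)-R$. The function $\Lambda'-\Lambda$ is nonnegative and nondecreasing. The integral is therefore at least $\int_R^{R+1}(G(x)-G(x+\eta))\,dx$, so $\eta=o(1)$ uniformly.

By (2) and symmetry, the case $c_u>z_0$ has probability at most $G(R)+o(1)$. Otherwise, a proposal of rank $i$ refills $u$ with conditional probability at most $F_i(z_0)/(m-K)$. By (1), the sum of these bounds over the first $Rm$ proposals is at most $2\eta+O(K\epsilon)$. This is at most a deterministic $\delta_n\to0$, unless Lemma 1 fails. The probability that $u$ is refilled while the running sum is at most $\delta_n$ is itself at most $\delta_n$.

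Thus $\Pr[u\text{ movable}]\le e^{-R}+G(R)+o(1)$. Let $R\to\infty$. ∎

### Proof of Theorem 3(b)

By (7), we may assume $1\le|U|\le\ln n-1$. Fewer than $|U|$ seats are then empty. Unprimed quantities now refer to $\nu$. By (1) and (2), $y_{K+1}=o(1)$ and $\Lambda(\infty)\to\infty$.

In every state $\Lambda\ge(n/m)F_1$. So (3) bounds $a_1$, and hence every $a_i$, away from $1$. It follows that $\sigma:=\sum_ia_i\to\infty$.

Fix $R$, and let primes denote any state $c^k$ of the race with $\sigma'\le\sigma+R+1$. We claim that, uniformly,
$$\max_j\,(y_j-y_j')=o(1).\tag{8}$$

Put $Q=\sum_iF_i$. Up to the factor $n/m$, the derivative $d\Lambda/dQ$ is the average of the nonincreasing sequence $y_i$ with weights $f_i(z)$. By MLR, this average is nonincreasing in $z$. So $\Lambda$ is a concave function of $Q$.

Fix $b>0$, and choose $z_0,z_1$ with $\Lambda(z_0)=b$ and $\Lambda(z_1)=2b$. Concavity gives $Q(z_1)\ge2Q(z_0)$. The integral $H=\int_{z_0}^\infty G(\Lambda)\,dQ$ is therefore at least $G(2b)Q(z_0)$. By (3), it is also at least $\sigma-Q(z_0)-o(1)$. Hence $H\to\infty$.

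The function $\Lambda-\Lambda'$ is nonnegative and nondecreasing. Let $\eta$ be its value at $z_0$. By (3) and log-concavity of $G$,
$$R+2\ge\int\big(G(\Lambda')-G(\Lambda)\big)\,dQ\ge\Big(\frac{G(b-\eta)}{G(b)}-1\Big)H.$$
So $\eta=o(1)$. Since $y_i'/y_i$ is nonincreasing and $y_ia_i=y_i-y_{i+1}$,
$$y_j-y_j'-y_{K+1}\le\sum_i(y_i-y_i')a_i=\frac mn\int G(\Lambda)\,d(\Lambda-\Lambda')+o(1)\le\frac mn\Big(\eta+\int_b^\infty G\Big)+o(1).$$
As $b$ is arbitrary, (8) follows.

Now run the race with $j=\rho$. Let $k$ be the first step with $\sigma^k\ge\sigma+R$, or the last step if there is none. A step changes $\sigma$ by at most $K/m$, so (8) applies at step $k$.

If $s$ wins, then either $\tau_s\le k$, or else $\sigma^k\ge\sigma+R$ and $\tau_U>k$. In the latter case $y^k_{K+1}/y_{K+1}\le e^{-R}$. Lemma 3 thus bounds her conditional probability of winning by $o(1)/y_\rho+e^{-R}+o(1)$. By (1) and symmetry, $\Pr[y_\rho\le\delta]\le\delta+o(1)$. Let $\delta\to0$ and $R\to\infty$. ∎

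## B Omitted Proofs from Section 3

### Proof of Lemma 1

Draw all targets independently, with replacement. Our model is this one conditioned on no list containing a repeat, an event of probability $e^{-O(K^2)}$.

Fix the deleted students, the lowered university and the numbers $N_1\ge\dots\ge N_{K+1}$. Consider the following experiment, as in [WZ16]. Make $N_i$ independent proposals of rank $i$ for each $i\le K$. Each university keeps its best proposals up to capacity. Put $\tilde\Lambda=\frac1m\sum_{i\le K}N_iF_i$.

The number of proposals to a given university with score at most $z$ is a sum of at most $nK$ independent indicators, each of mean at most $1/m$. By Le Cam's inequality, its law is within $O(K/m)$ of $\operatorname{Poisson}(\tilde\Lambda(z))$ in total variation. Let $\mathcal E$ be the event that one of the following fails:

- the number of cutoffs above $z$ is $mG(\tilde\Lambda(z))\pm n^{3/4}$ for every $z$;
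- the number of kept proposals of rank $i$ is $N_i\int G(\tilde\Lambda)\,dF_i\pm n^{3/4}$ for every $i$.

The stated values are the means up to $O(K)$. Changing one proposal changes each count by $O(1)$. By monotonicity, it suffices to control $O(nK)$ values of $z$. The bounded differences inequality gives $\Pr[\mathcal E]\le\exp(-\Omega(n^{9/20}))$.

A state determines nested sets $S_1\supseteq\dots\supseteq S_{K+1}$, where $S_i$ consists of the $N_i$ students who reach rank $i$. Regard the rank-$i$ applications of $S_i$ as the proposals. Stability implies that the rejected proposals of rank $i$ are exactly those owned by $S_{i+1}$.

For any fixed nested family, these proposals are distributed as in the experiment. Permuting their owners separately within each rank preserves both their law and $\mathcal E$. So the probability that $\mathcal E$ occurs and the rejections match the family is at most
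$$\Pr[\mathcal E]\Big/\prod_{i\le K}\binom{N_i}{N_{i+1}}.$$
The denominator is exactly the number of families, so summing over families gives at most $\Pr[\mathcal E]$. Summing over the remaining choices and conditioning on no repeats costs a factor $\exp(O(n^{1/10}))$. Thus w.h.p. $\mathcal E$ occurs for no state.

For every state, integrating the first estimate gives $a_i=\int G(\tilde\Lambda)\,dF_i+O(n^{-1/4})$. The second then gives $N_{i+1}=N_i(1-a_i)+O(n^{3/4})$. By induction, $N_i/n=y_i+O(Kn^{-1/4})$. So $\tilde\Lambda=\Lambda+O(K^2n^{-1/4})$, and (1)–(3) follow. ∎

### Proof of Lemma 2

Draw the targets in $J$ with replacement. The probability that none passes is then exactly $\prod_{i\in J}(1-a_i)$. The list has no repeat with probability $1-O(K^2/m)$, which gives the upper bound.

Suppose the $a_i$ are bounded away from $1$. Given that none passes, the targets are still independent, with point probabilities $O(1/m)$. So the conditional probability of no repeat is also $1-O(K^2/m)$. ∎

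### Proof of Lemma 3

Fix candidate values of $U$ and $\rho$, and run the university-proposing algorithm without the corresponding hidden applications. The candidate values are the true ones exactly when both of the following hold:

1. This run matches every student outside $U$, and gives $s$ rank $\rho$.
2. No hidden application passes its final cutoffs.

Indeed, the runs with and without the hidden applications coincide until one of those applications receives an offer.

The first condition involves only revealed applications. So, given $\mathcal F$, the hidden applications have their original law (given the revealed ones), conditioned on not passing $c^0$. They remain independent across students. Each formula is now a ratio of probabilities given by Lemma 2. ∎

## C Omitted Proofs from Section 4

### Proof of Lemma 4

Run the student-proposing algorithm using only ranks up to $B$, whose scores are i.i.d. on $[0,1]$. It suffices to show that this fills every seat. Further proposals only lower cutoffs, and $\mu$ has the highest cutoffs of any stable matching.

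Reveal only the targets and the relative order of scores at each university, and consider the first $m\ell^2$ proposals. An unfilled university receives each proposal with probability at least $1/m$. So, except with probability $o(1)$, all seats fill if the run lasts this long.

Each proposal hits any specified university with probability at most $1/(m-B)$. By Chernoff's bound, w.h.p. in this period no university receives more than $2\ell^2$ proposals, and no student is displaced more than $2\ell^2$ times.

While the first of these bounds holds, each proposal is accepted with conditional probability at least $1/(2\ell^2+1)$. A given student therefore makes $B$ such proposals with at most $2\ell^2$ acceptances with probability $e^{-\Omega(\ell^3)}$. So w.h.p. nobody is rejected $B$ times in this period. If the run ends within it, everyone is matched. There are at least $Lm$ students, so again all seats are filled. ∎

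### Basic estimates

Call a quantity *negligible* if it is $O(n^{-c})$ for a constant $c>0$. Since $K=n^{o(1)}$, a sum of $K$ uniformly negligible terms is negligible. We omit such terms below, and in particular replace $n/m$ by $L$. Note that $y_{K+1}$ is negligible by (1).

For $i>B$ put
$$\lambda_i=\Lambda(p_i)=L\sum_ky_k\min(p_i,p_k).$$
We have
$$h(\lambda_i)=\int_0^{p_i}G(\Lambda)\,d\Lambda=L\sum_ky_k\int_0^{p_i}G(\Lambda)\,dF_k.$$
For $B<i\le I$, the terms with $k<i$ contribute at most $Lip_i=L/\beta$. For $k\ge i$, the integral equals $\int_0^1G(\Lambda)\,dF_k$, which is at most $a_k$ by (3). Also $\sum_{k\ge i}y_ka_k=y_i-y_{K+1}$. This gives the second inequality below, and the first is immediate from (3):
$$a_i\ge p_iG(\lambda_i)\quad(i>B),\qquad h(\lambda_i)\le Ly_i+o(1)\quad(B<i\le I).\tag{9}$$

If $\xi>0$, then $y_{B+1}>1/2$, so $\Lambda(1)\ge B/2$. Scores above $1$ then contribute negligibly to (3). In this case
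$$a_i\le\min(p_i,1/2)\quad(\text{all }i),\qquad h(\lambda_i)=Ly_i+o(1)\quad(B<i\le I).\tag{10}$$

Next we show that, well beyond the center, almost every application that clears its bar passes.

**Lemma 7.** *Suppose $j>B$, $x_j\le3r$ and $y_j\le1/2$. Then for $j\le i\le I$,*
$$\sum_{k\ge i}(p_k-a_k)\le O\big(e^{-(x_i-x_j)/3}\big)+o(1).$$

*Proof.* By (9), $G(\lambda_j)\ge1-h(\lambda_j)/L\ge1/3$. Since $\lambda_k$ is nonincreasing, $a_k\ge p_k/3$ for all $k\ge j$. Hence $y_k\le e^{-(x_k-x_j)/3}$, a bound that also holds trivially for $k<j$.

For $B<k\le i\le I$ we have $x_i-x_k\le(2/\beta)\ln(i/k)$, so $p_i/p_k=k/i\le e^{x_k-x_i}$. Taking $k=B+1$ also gives $Bp_i\le e^{-x_i}$. Thus, for $j\le i\le I$,
$$\lambda_i\le Le^{-x_i}+L\sum_{k>B}p_k\min(1,e^{x_k-x_i})\,e^{-(x_k-x_j)/3}=O\big(e^{-(x_i-x_j)/3}\big).$$
The last step compares the sum with an integral, using $p_k=x_{k+1}-x_k$.

For $k>I$ we have $\lambda_k=\lambda_I=O(\ell^{-5/3})$, and $\sum_{k>I}p_k\le\ell$. Finally, (9) gives $p_k-a_k\le p_k(1-G(\lambda_k))\le p_k\lambda_k$. Sum this over $k\ge i$. ∎

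### Proof of Lemma 5

Put $A_i=L\sum_{k\ge i}y_kp_k$. For $B<i\le I$ we have $|\lambda_i-A_i|\le L/\beta$. So (10) gives
$$Ly_i=h(A_i)+o(1),\qquad A_{i+1}=A_i-p_i\big(h(A_i)+o(1)\big).$$
Also $y_{i^*}=1/2-o(1)$, so $A_{i^*}=A(0)+o(1)$. This is an Euler scheme for $A'=-h(A)$, with vanishing step size and Lipschitz $h$.

For fixed $R$, all ranks with $|x_i-\xi|\le R$ lie in $(B,I]$. Gronwall's inequality gives $A_i=A(x_i-\xi)+o(1)$ on this range, and hence $y_i=w(x_i-\xi)+o(1)$. Monotonicity extends this to all $i$.

For the second claim, choose $i$ with $x_i=\xi+R+o(1)$. By (10), $\sum_{k\ge i}a_k^2=O(\ell/B)=o(1)$. By (10) and Lemma 7 with $j=i^*$,
$$\sum_{k\ge i}a_k=\ell+2r-\xi-R+O(e^{-R/3})+o(1).$$
The exact identity $y_{K+1}=y_i\prod_{k\ge i}(1-a_k)$ now gives
$$y_{K+1}=e^Rw(R)\,\frac{e^{\xi-2r}}n\,\exp\big(O(e^{-R/3})+o(1)\big).$$
Let $R\to\infty$. ∎

### Proof of Lemma 6

Let $Y$ be the probability, given the market, that no application of a fresh student passes the cutoffs of $\nu$. We first show that $\ln(nY)$ is tight.

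Let $W$ be the same quantity for a market of $Lm$ students with the same profile, except that $W=0$ if that market leaves a seat empty. Now consider a market of $Lm+k$ students and a given set of $k$ of them. As in Lemma 3, this set is the unmatched set exactly when the others fill all seats on their own and no application of the $k$ students passes the resulting cutoffs. In that case the two markets have the same university-optimal cutoffs.

These events are disjoint for different sets. So, for $k\ge1$ and any bounded $f$,
$$\binom{Lm+k}k\,\mathbb EW^k\le1,\qquad \mathbb E\big[f(Y);\,|U|=d\big]=\binom nd\,\mathbb E\big[W^df(W)\big].$$
Using the first relation with $k=d+1$, we obtain
$$\mathbb E\big[Y;\,|U|=d\big]\le\frac{d+1}{n+1},\qquad \Pr\big[Y\le\eta/n,\ |U|=d\big]\le\eta^d.$$
By Lemma 4, $|U|=d$ w.h.p., so $\ln(nY)$ is tight.

Suppose $\xi>5r/2$, and let $j$ be the last rank with $x_j\le5r/2$. Then $y_j>1/2$, and (10) gives $y_{K+1}=\Omega(e^{r/2}/n)$. By Lemma 2, $nY=\Omega(e^{r/2})$.

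Suppose instead $\xi<3r/2$, and let $j$ be the first rank with $x_j\ge3r/2$. Lemma 7 gives
$$y_{K+1}\le\exp\Big(-\sum_{k\ge j}a_k\Big)=O(e^{-r/2}/n).$$
By Lemma 2, $nY=O(e^{-r/2})$.

Since $r\to\infty$, both cases have probability $o(1)$. ∎
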